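# Two Points Are Enough: A Short Proof of the Sharp Threshold and the Limit Law for Compositional GPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compositional Gaussian process (GP) prior is obtained by feeding independent vector-valued GPs into one another. For the radial basis function (RBF) kernel, Kozdoba and Mannor (2026) found a critical bandwidth $r_c(d)$. Above it the images of any two inputs merge as depth grows. Below it the images of $n$ distinct inputs converge in total variation to a unique, non-Gaussian stationary law. Their proof rests on two Foster–Lyapunov constructions and the ergodic theory of Harris chains.

We give a short, self-contained proof of these theorems at full strength. First, the *reciprocal* of the squared distance between two trajectories contracts on average throughout the subcritical regime, which can be read off from one derivative. Second, convergence for $n$ points follows from convergence for two, by Pythagoras' theorem in $L^2$. No drift condition, small set or Markov chain ergodic theorem is needed.

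## 1 Introduction

What a deep Bayesian model believes before it sees data depends on how its prior changes as layers are added. For deep GPs (Damianou and Lawrence, 2013) this is a question about long compositions of random functions. It has recently been given a precise answer for the RBF kernel, and our purpose is to derive that answer by elementary means.

**The coupled walk.** Let $G_1,G_2,\ldots:\mathbb R^d\to\mathbb R^d$ be independent GP layers with RBF kernel of bandwidth $r$. Passing $n$ inputs through them gives the Markov chain

$$
\bar Z_{k+1}=\big(G_k(\bar Z_{k,1}),\ldots,G_k(\bar Z_{k,n})\big). \tag{1}
$$

Kozdoba and Mannor (2026) proved that its behaviour changes at

$$
r_c(d)=\sqrt2\,e^{\psi(d/2)/2},
$$

with $\psi$ the digamma function. The trajectories synchronise when $r>r_c(d)$, and the chain has a non-degenerate limit law when $r<r_c(d)$. The first statement takes a few lines. Nearly all the work lies in the second.

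**Two points.** Below the threshold, nearby trajectories repel, so the recursion for their squared distance $u_k$ is not a contraction. The recursion for $1/u_k$ is one, on average. The $k$-th step has Lipschitz constant $A_k$ in the variable $u$ and $1/A_k$ in the variable $1/u$, for the *same* random $A_k$. Both sides of the threshold therefore follow from the law of large numbers for $\sum\log A_k$.

**From two points to $n$.** Conditionally on the layers, independent inputs give independent outputs. It thus suffices to understand what the composition does to a single input distribution. We show that the image distribution converges in mean square. A mean square involves only two inputs at a time, so the two-point result is all that is required.

**Summary of contributions.** We prove (i) the sharp dichotomy for the distance chain, by a change of variable; (ii) total-variation convergence for every $n$, as a consequence of (i); and (iii) non-Gaussianity of the limit, from a fourth moment. The statements are Theorems 4.1, 4.3 and 4.5 of Kozdoba and Mannor (2026). Our contribution is the proof, which uses no result from that paper.

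**Organization.** Section 2 compares the argument with earlier ones and credits its ingredients. Section 3 computes the effect of one layer. Section 4 states the theorems and outlines the arguments, and Section 5 lists remaining questions. Complete proofs are in Appendix A.

## 2 Previous Work

**Iterated random functions.** Reversing the order of i.i.d. maps that contract on average, so as to obtain an almost sure limit, is a classical device (Letac, 1986; Diaconis and Freedman, 1999). We use it for the reciprocal distance and include the short argument.

**Stochastic population models.** The distance recursion has the form of a population model with multiplicative noise. Its *weak* convergence below the threshold is a special case of a theorem of Ellner (1984) on monotone models; see Schreiber (2012, Theorem 3.3). That theorem is one-dimensional, and we do not invoke it. Taking reciprocals is the familiar way to make the Beverton–Holt map affine; for random models of that type see Haskell and Sacker (2005) and Peckham, Waymire and De Leenheer (2018). The RBF map does not become affine, but it acquires exactly the Lipschitz constant needed to reach $r_c(d)$.

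**Measures transported by random maps.** The image of a stationary law under reversed compositions is a martingale. This idea goes back to Furstenberg (1963), and the limit is the statistical equilibrium of Le Jan (1987). Controlling transported measures through the two-point motion is an established technique for stochastic flows; see Dolgopyat, Kaloshin and Koralov (2004). Our passage from two points to $n$ combines these two ideas.

**Iterated Brownian motion.** Curien and Konstantopoulos (2014) proved an $n$-point limit theorem for compositions of Brownian motions, using a drift condition and Harris recurrence. They then deduced convergence of occupation measures and computed the second moment of the Fourier transform of the limit. We start from the analogous second moment and deduce the $n$-point theorem from it.

**On the composition class.** Dunlop et al. (2018) proved synchronisation for $r>\sqrt d$. The only proof we know of the full set of results below is that of Kozdoba and Mannor (2026). We keep their distance recursion and their argument for $r>r_c(d)$, and replace the other main steps as follows.

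| Step | Kozdoba and Mannor | This paper |
|---|---|---|
| Limit for two points | Piecewise linear Lyapunov function, checked in three regions | One derivative and a summable series |
| Limit for $n$ points | A second Lyapunov function, uniform eigenvalue bounds, minorisation | One $L^2$ identity |
| Total variation and uniqueness | Foster's criterion and the aperiodic ergodic theorem (Meyn and Tweedie, 1993) | Dominated convergence |
| No collapse below $r_c(d)$ | Hitting times and the strong Markov property | Fatou's lemma |
| Non-Gaussianity | Mellin transform and non-vanishing of $\Gamma$ | A fourth moment |

## 3 Notation and preliminaries

Fix $d\ge1$, $n\ge2$ and $r>0$. Write $\gamma=\mathcal N(0,I_d)$ and $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$, and let $\Rightarrow$ denote weak convergence. Beyond basic integration theory, the proofs of the three theorems use the strong law of large numbers, the portmanteau theorem and Lévy's continuity theorem (Durrett, 2019).

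The $d$ components of each $G_k$ are independent centred GPs with covariance $e^{-\|x-x'\|^2/(2r^2)}$, taken with continuous paths. In particular $G_k(x)\sim\gamma$ for every $x$. Initial states may be random, and are independent of the layers.

**One layer acting on $n$ points.** Let $D\subset(\mathbb R^d)^n$ be the open set of configurations of distinct points. Put $\mathbf u(\bar z)=(\|z_s-z_t\|^2)_{s<t}$ and $\mathcal U_{n,d}=\mathbf u(D)$. The transition kernel of (1) is

$$
P(\bar z,\cdot)=K(\mathbf u(\bar z),\cdot),\qquad K(\mathbf u,\cdot):=\mathcal N\big(0,R(\mathbf u)\otimes I_d\big), \tag{2}
$$

where $R(\mathbf u)$ is symmetric with unit diagonal and $R(\mathbf u)_{st}=e^{-u_{st}/(2r^2)}$ for $s<t$. For $\bar z\in D$, $c\in\mathbb R^n\setminus\{0\}$ and $g\sim\gamma$,

$$
c^\top R(\mathbf u(\bar z))\,c=\mathbb E\Big|\sum_t c_t\,e^{\mathrm i\,g\cdot z_t/r}\Big|^2>0,
$$

since exponentials with distinct frequencies are linearly independent. Thus $P$ has a continuous transition density on $D$. The complement of $D$ is Lebesgue-null, so a chain started in $D$ stays there.

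**One layer acting on a pair.** Fix $s\ne t$, and let $V_k=\bar Z_{k,s}-\bar Z_{k,t}$ and $u_k=\|V_k\|^2$. By (2), the law of $V_{k+1}$ given the past is $\mathcal N(0,F(u_k)I_d)$, where $F(u):=2(1-e^{-u/(2r^2)})$. Hence

$$
V_{k+1}=\sqrt{F(u_k)}\,g_k,\qquad u_{k+1}=F(u_k)\,X_k. \tag{3}
$$

Here the $g_k\sim\gamma$ are i.i.d. and independent of the initial state, and $X_k=\|g_k\|^2\sim\chi^2_d$.

The variable $\log X_k$ is integrable, with mean $\psi(d/2)+\log2$. Set $A_k=X_k/r^2$ and $S_k=\sum_{j\le k}\log A_j$. By the strong law, almost surely,

$$
\frac{S_k}{k}\;\longrightarrow\;\rho_d:=\psi(d/2)+\log2-2\log r=2\log\frac{r_c(d)}{r}. \tag{4}
$$

## 4 Results

We begin with a single pair of trajectories.

**Theorem 4.1 (Sharp dichotomy).** *Let $u_k$ be the squared-distance chain (3).*

*(i) If $r>r_c(d)$, then for every $u_1\ge0$, almost surely $\limsup_k k^{-1}\log u_k\le\rho_d<0$. In particular $u_k\to0$ exponentially fast.*

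*(ii) If $r<r_c(d)$, the chain has exactly one stationary law $\pi^{\mathbf v}$ on $(0,\infty)$. For every initial law on $(0,\infty)$,*

$$
\|\mathrm{Law}(u_k)-\pi^{\mathbf v}\|_{\rm TV}\to0\qquad\text{and}\qquad\mathbb P(u_k\to0)=0 .
$$

**Sketch: both regimes.** The inequality $1-e^{-x}\le x$ gives $u_{k+1}\le u_1e^{S_k}$, which settles (i). The inequality $y\le\sinh y$ shows that $k$ steps of the chain $1/u_k$ form an $e^{-S_k}$-Lipschitz map. When $\rho_d>0$ these constants are summable, so the steps composed in reverse order converge. One further layer turns weak convergence into convergence in total variation.

**Theorem 4.2 (Convergence for general $n$).** *Let $r<r_c(d)$. The distance vector $\mathbf u^{(k)}=\mathbf u(\bar Z_k)$ is a Markov chain on $\mathcal U_{n,d}$. It has exactly one stationary law $\pi^{\mathbf u}$, and every coordinate marginal of $\pi^{\mathbf u}$ is $\pi^{\mathbf v}$. The chain $\bar Z_k$ has exactly one stationary law on $D$, namely*

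$$
\pi_{\bar Z}=\int_{\mathcal U_{n,d}}\mathcal N\big(0,R(\mathbf u)\otimes I_d\big)\,d\pi^{\mathbf u}(\mathbf u). \tag{5}
$$

*For every initial law on $D$ and $k\ge2$,*

$$
\|\mathrm{Law}(\bar Z_k)-\pi_{\bar Z}\|_{\rm TV}\le\|\mathrm{Law}(\mathbf u^{(k-1)})-\pi^{\mathbf u}\|_{\rm TV}\xrightarrow{k\to\infty}0. \tag{6}
$$

**Remark 4.3 (State space).** Uniqueness has to be read on $D$, here and in the original statement, because the law of $(g,\ldots,g)$ with $g\sim\gamma$ is stationary for every $r$.

**Sketch: general $n$.** Push an absolutely continuous law $\mu$ through $G_1\circ\cdots\circ G_k$, and let $Y_k^\mu$ be the Fourier transform of the image at a fixed frequency. For $m>k$, the conditional expectation of $Y_m^\mu$ given $G_1,\ldots,G_k$ is $Y_k^\gamma$. By Theorem 4.1 the $L^2$ norms of these two variables have the same limit. A vector whose orthogonal projection has nearly full length is close to that projection. So $Y_k^\mu$ converges, to a limit that does not depend on $\mu$. Products of $n$ such limits give the characteristic function of $\pi_{\bar Z}$.

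**Theorem 4.4 (Non-Gaussianity).** *Let $r<r_c(d)$ and $\bar Z_\infty\sim\pi_{\bar Z}$. Every $\bar Z_{\infty,t}$ has law $\mathcal N(0,I_d)$, but no pair $(\bar Z_{\infty,s},\bar Z_{\infty,t})$ with $s\ne t$ is jointly Gaussian. In particular $\pi_{\bar Z}$ is not Gaussian.*

The reason is the familiar one that a non-trivial scale mixture of Gaussians has excess kurtosis.

The reciprocal variable also gives information at the threshold itself, a case left open by Kozdoba and Mannor. The theorems above do not depend on this by-product.

**Proposition 4.5 (Critical bandwidth).** *If $r=r_c(d)$, then $u_k\to0$ in probability for every $u_1\ge0$.*

## 5 Conclusions and Future Work

The threshold is the point where the random walk $S_k$ changes direction. When it drifts down the distance contracts, and when it drifts up the reciprocal distance contracts. The limit for $n$ points then needs no further stability estimate.

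Two questions remain. First, our argument gives no rate of convergence in (6), because it passes through an $L^1$ approximation and a continuity argument. Second, the exact form of the RBF kernel matters only in the two-point step. For other strictly positive definite isotropic kernels, such as the Matérn family, the task is therefore to settle the scalar recursion (3) with a different $F$.

## A Proofs

Both chains have continuous transition densities. The following version of Scheffé's argument therefore reduces our task to weak convergence.

**Lemma A.1.** *Let $Q$ be a Markov kernel on an open set $E\subset\mathbb R^N$, with a Lebesgue transition density $p$ that is continuous on $E\times E$. Suppose that $\pi$ is a probability law on $E$ and that $\nu Q^k\Rightarrow\pi$ for every law $\nu$ on $E$. Then the convergence holds in total variation, $\pi$ has a density, and $\pi$ is the unique stationary law on $E$.*

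*Proof.* The laws $\nu Q^{k+1}$ and $\pi Q$ have densities

$$
q_k(y)=\int p(x,y)\,(\nu Q^k)(dx),\qquad q(y)=\int p(x,y)\,\pi(dx).
$$

Extended by zero outside $E$, the function $p(\cdot,y)$ is non-negative and lower semicontinuous. So $\liminf_k q_k(y)\ge q(y)$ by the portmanteau theorem. Dominated convergence, with dominating function $q$, gives

$$
\|\nu Q^{k+1}-\pi Q\|_{\rm TV}=\int(q-q_k)^+\,dy\to0 .
$$

Weak limits are unique, so $\pi Q=\pi$. Any stationary $\nu$ satisfies $\nu=\nu Q^k\Rightarrow\pi$, and hence equals $\pi$. ∎

### Proof of Theorem 4.1

*(i)* Since $F(u)\le u/r^2$, we have $u_{k+1}\le u_1e^{S_k}$. Apply (4).

*(ii)* Put $w_k=2r^2/u_k$. Then (3) becomes $w_{k+1}=T_k(w_k)$, where

$$
T_k(w)=\frac{h(w)}{A_k},\qquad h(w)=\frac1{1-e^{-1/w}},\qquad h(0):=1 .
$$

The function $h$ is continuous on $[0,\infty)$ and $h\ge1$. For $w>0$ and $y=1/(2w)$,

$$
h'(w)=\frac{e^{-1/w}}{w^2(1-e^{-1/w})^2}=\Big(\frac{y}{\sinh y}\Big)^2\in(0,1). \tag{7}
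$$

The reversed composition $B_k=T_1\circ\cdots\circ T_k$ is therefore $e^{-S_k}$-Lipschitz on $[0,\infty)$. Since $B_{k+1}(0)=B_k(1/A_{k+1})$, we obtain

$$
|B_{k+1}(0)-B_k(0)|\le e^{-S_{k+1}},\qquad |B_k(w)-B_k(0)|\le w\,e^{-S_k}.
$$

As $\rho_d>0$, (4) gives $\sum_ke^{-S_k}<\infty$ almost surely. On this event $B_k(w)$ converges, for all $w\ge0$, to one finite limit $W$. Also $W\ge1/A_1>0$, because $h\ge1$.

The $T_k$ are i.i.d. and independent of $w_1$, so $w_{k+1}$ has the same law as $B_k(w_1)$. Thus, for every initial law on $(0,\infty)$,

$$
\mathrm{Law}(u_k)\Rightarrow\pi^{\mathbf v}:=\mathrm{Law}(2r^2/W),
$$

which is a law on $(0,\infty)$. The transition density from $u$ to $u'$ is $f_d(u'/F(u))/F(u)$, where $f_d$ is the $\chi^2_d$ density. It is continuous on $(0,\infty)^2$, so Lemma A.1 gives stationarity, uniqueness and convergence in total variation.

Finally, for every $\varepsilon>0$, Fatou's lemma gives

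$$
\mathbb P(u_k\to0)\le\liminf_k\mathbb P(u_k\le\varepsilon)=\pi^{\mathbf v}((0,\varepsilon]).
$$

Let $\varepsilon\downarrow0$. ∎

### Proof of Theorem 4.2

Let $\Phi_k=G_1\circ\cdots\circ G_k$. The layers are i.i.d., so $(\Phi_k(\bar Z_{1,t}))_{t\le n}$ has the same law as $\bar Z_{k+1}$.

*Step 1: one input distribution.* For $\xi\in\mathbb R^d$ and an absolutely continuous law $\mu$ on $\mathbb R^d$, define the random variable

$$
Y_k^\mu(\xi)=\int e^{\mathrm i\,\xi\cdot\Phi_k(x)}\,\mu(dx).
$$

Its modulus is at most $1$. We fix $\xi$ and omit it during this step.

Start the two-point chain from $\mu\otimes\mu$, so that $u_1>0$ almost surely. Writing $|Y_k^\mu|^2$ as a double integral, and using (3) and Theorem 4.1(ii),

$$
\mathbb E|Y_k^\mu|^2=\mathbb E\,e^{\mathrm i\,\xi\cdot V_{k+1}}=\mathbb E\,e^{-\|\xi\|^2F(u_k)/2}\;\longrightarrow\;\int e^{-\|\xi\|^2F(u)/2}\,d\pi^{\mathbf v}(u). \tag{8}
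$$

The limit does not depend on $\mu$.

For $m>k$ we have $\Phi_m=\Phi_k\circ(G_{k+1}\circ\cdots\circ G_m)$. The map in parentheses is independent of $G_1,\ldots,G_k$, and it sends each fixed $x$ to a point with law $\gamma$. By Fubini's theorem,

$$
\mathbb E[Y_m^\mu\mid G_1,\ldots,G_k]=Y_k^\gamma .
$$

Pythagoras' theorem and (8) now give

$$
\mathbb E|Y_m^\mu-Y_k^\gamma|^2=\mathbb E|Y_m^\mu|^2-\mathbb E|Y_k^\gamma|^2\;\longrightarrow\;0\qquad\text{as }m>k\to\infty. \tag{9}
$$

Taking $\mu=\gamma$ shows that $Y_k^\gamma(\xi)$ is Cauchy in $L^2$. Call its limit $Y(\xi)$. Taking $m=k+1$ then shows that $Y_k^\mu(\xi)\to Y(\xi)$ in $L^2$ for every absolutely continuous $\mu$.

*Step 2: $n$ inputs.* Fix $\xi_1,\ldots,\xi_n\in\mathbb R^d$. For an initial law $\nu$, put

$$
\varphi_k(\nu)=\mathbb E\exp\Big(\mathrm i\sum_t\xi_t\cdot\bar Z_{k+1,t}\Big).
$$

We claim that for every $\nu$ on $D$,

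$$
\varphi_k(\nu)\;\longrightarrow\;\mathbb E\prod_tY(\xi_t). \tag{10}
$$

If $\nu=\mu_1\otimes\cdots\otimes\mu_n$ with absolutely continuous factors, then $\varphi_k(\nu)=\mathbb E\prod_tY_k^{\mu_t}(\xi_t)$ by Fubini's theorem. All factors are bounded by $1$, so (10) follows from Step 1.

The map $\varphi_k$ is affine, and $|\varphi_k(\nu)-\varphi_k(\nu')|\le2\|\nu-\nu'\|_{\rm TV}$ for all $k$. Hence (10) passes to finite mixtures and to total-variation limits. Uniform laws on coordinate boxes are product laws, and their finite mixtures are $L^1$-dense among probability densities. So (10) holds for every absolutely continuous $\nu$. For arbitrary $\nu$ on $D$, the law $\nu P$ is absolutely continuous and $\varphi_{k+1}(\nu)=\varphi_k(\nu P)$. This proves the claim.

*Step 3: the limit law.* For $k\ge2$ each $\bar Z_{k,t}$ has law $\gamma$, so the laws of $\bar Z_k$ are tight. By (10) and Lévy's continuity theorem, they converge weakly to a law $\pi_{\bar Z}$ that does not depend on $\nu$.

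The function $\|z_s-z_t\|^2$ is continuous, so by Theorem 4.1(ii) its law under $\pi_{\bar Z}$ is $\pi^{\mathbf v}$ for every $s\ne t$. In particular $\pi_{\bar Z}(D)=1$. Lemma A.1, applied to $P$ on $D$, shows that $\pi_{\bar Z}$ is the unique stationary law on $D$ and that the convergence holds in total variation.

*Step 4: the distance vector.* By (2), the law of $\bar Z_{k+1}$ given the past depends only on $\mathbf u^{(k)}$, so $\mathbf u^{(k)}$ is Markov. Let $\pi^{\mathbf u}$ be the image of $\pi_{\bar Z}$ under $\mathbf u(\cdot)$. By Step 3 it is stationary, its coordinate marginals are $\pi^{\mathbf v}$, and $\mathrm{Law}(\mathbf u^{(k)})\to\pi^{\mathbf u}$ in total variation.

If $\sigma$ is any stationary law on $\mathcal U_{n,d}$, start from $\bar Z_1\sim\sigma K$, which is a law on $D$. Then $\mathbf u^{(k)}\sim\sigma$ for all $k$, so $\sigma=\pi^{\mathbf u}$.

Lastly, (2) gives $\pi_{\bar Z}=\pi_{\bar Z}P=\pi^{\mathbf u}K$, which is (5). It also gives $\mathrm{Law}(\bar Z_k)=\mathrm{Law}(\mathbf u^{(k-1)})K$. A Markov kernel does not increase total-variation distance, so (6) follows. ∎

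### Proof of Theorem 4.4

The marginals are read off from (5), since $R(\mathbf u)$ has unit diagonal. By (5) again, the first component $\Delta$ of $\bar Z_{\infty,s}-\bar Z_{\infty,t}$ has the law of $\sqrt{F(U)}\,g$, where $U\sim\pi^{\mathbf v}$ and $g\sim\mathcal N(0,1)$ are independent. Therefore

$$
\mathbb E\Delta^4-3(\mathbb E\Delta^2)^2=3\,\mathrm{Var}\,F(U).
$$

The right side is positive, because $U$ has a density by Lemma A.1 and $F$ is bounded and strictly increasing. The left side vanishes for a centred Gaussian. So $\Delta$ is not Gaussian, and neither is the pair. ∎

### Proof of Proposition 4.5

We may assume $u_1>0$, and we use the notation from the proof of Theorem 4.1(ii). Since $\coth y\ge1/y$ for $y>0$,

$$
h(w)=\tfrac12+\tfrac12\coth\tfrac1{2w}\ge\tfrac12+w .
$$

Iterating gives $B_k(w_1)\ge\frac12\sum_{j=1}^ke^{-S_j}$. At $r=r_c(d)$ the walk $S_j$ has mean zero. A real random walk with integrable mean-zero steps visits $(-1,1)$ infinitely often almost surely (the Chung–Fuchs theorem; see Durrett, 2019). So $B_k(w_1)\to\infty$ almost surely. Since $w_{k+1}$ has the same law as $B_k(w_1)$, we conclude that $u_k=2r^2/w_k\to0$ in probability. ∎
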